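# Exponentially Many Local Minima in the Master Problems of Riemannian Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian Pursuit recovers a rank-$r$ matrix by solving fixed-rank least-squares problems of increasing rank. For noiseless data at rank $r$, restricted isometry makes every local minimizer global. We show that this fails severely just below rank $r$, even for Gaussian measurements and a target of condition number one. Let the search rank be $k=r-j$, where $1\le j\le\varepsilon r$ and $\varepsilon$ is a small constant. For any number $l\ge Cr(m+n)\log(m+n)$ of measurements of such an $m\times n$ target, there are with high probability at least $\exp((\Sigma-\eta)jk)$ spurious local minimizers. Here $\Sigma=\frac12\log3-\frac12$, and $\eta$ can be made arbitrarily small by adjusting $\varepsilon$ and $C$. The count thus reaches $\exp(cr^2)$. The constant $\Sigma$ is exact when $l\to\infty$ and then $j/r\to0$. The proof reduces the objective to a spin glass on a Grassmannian and counts its local maxima.

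## 1. Introduction

Matrix recovery (MR) asks for a rank-$r$ matrix $\widehat X\in\mathbb R^{m\times n}$ given $l$ measurements $\mathbf b=\mathcal A(\widehat X)+\mathbf e$. Since $r$ is rarely known, the Riemannian Pursuit (RP) method of Tan et al. (2014) raises the rank in steps of size $\rho$. At each rank $k=\rho,2\rho,\dots$ it applies a Riemannian conjugate gradient method to the following problem.

**Definition 1.** *The master problem of rank $k$ is*
$$\min_X\ f(X)=\tfrac12\|\mathcal A(X)-\mathbf b\|_2^2,\qquad\text{s.t. }\ X\in\mathcal M_k=\{X:\operatorname{rank}X=k\}.\tag{1}$$

Under a Lipschitz assumption, Theorem 2 of Tan et al. shows that the gradients of the inner iterates tend to zero along a subsequence. Their Section 3.4 argues that the master problems are solved easily when $\sigma_1(\widehat X)/\sigma_k(\widehat X)$ is small. It is natural to ask whether this can be improved to a guarantee that local solutions of (1) are global.

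For $k=r$ and $\mathbf e=0$ the answer is yes. If the restricted isometry constant of order $2r$ is below $1/2$, then $\widehat X$ is the only local minimizer (McRae & Zhang, 2026). However, RP must first pass through ranks $k<r$. We show that the answer there is no, however many measurements are taken. The contributions are as follows.

1) For Gaussian $\mathcal A$, equal singular values and $k=r-j$ with $j/r$ small, we prove that (1) has $\exp(\Omega(jk))$ spurious local minimizers, separated by explicit barriers. This holds for all $l\ge Cr(m+n)\log(m+n)$ and survives small perturbations of the data.

2) We determine the exponent. As $l\to\infty$ and then $j/r\to0$, the noiseless problem has $\exp((\Sigma+o(1))jk)$ local minimizers, where
$$\Sigma=\tfrac12\log3-\tfrac12>0 .$$

3) We identify the mechanism. After partial minimization, $f$ is uniformly close to a Gaussian field on the set of $j$-dimensional subspaces that a rank-$k$ fit can discard. For $j=1$ this field is the spherical 4-spin model.

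These are statements about the landscape of (1). They do not contradict the outer convergence of RP, and we do not claim that its particular warm start leads to one of these minimizers.

## 2. Notations and Preliminaries

Let $\mathcal M_{\le k}$ be the set of matrices of rank at most $k$, and let $\mathbb S_r$ be the symmetric $r\times r$ matrices with the trace inner product. The operator norm is $\|\cdot\|$. We put
$$j=r-k,\qquad N=jk,\qquad\Lambda=j\sqrt{N/l}.$$
The symbol $o(1)$ denotes a quantity that tends to zero as $j/r\to0$, uniformly in $j\ge1$. This limit forces $k\to\infty$. Constants $c,C$ may change from line to line.

### 2.1. Measurement Model and Matrix RIP Condition

Throughout, $\mathcal A$ is an $l\times mn$ array of independent $\mathcal N(0,1/l)$ entries, and the $r$ nonzero singular values of $\widehat X$ equal $1$. For $Y\in\mathbb S_r$, let $\bar Y$ be $Y$ padded with zeros to size $m\times n$. By rotation invariance we take $\widehat X=\bar I_r$.

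For $l\ge r(m+n)$, with probability at least $1-2e^{-r(m+n)}$, the restricted isometry property (RIP)
$$\big|\|\mathcal A(X)\|_2^2-\|X\|_F^2\big|\le\delta\|X\|_F^2,\qquad\delta=C\sqrt{r(m+n)/l},\tag{2}$$
holds for all $X$ of rank at most $2r$ (Candès & Plan, 2011; Vershynin, 2018, Section 9.1). We always have $\delta\le1/2$.

### 2.2. A Gaussian Field on the Grassmannian

Let $\mathcal G\subset\mathbb S_r$ be the manifold of orthogonal projections of rank $j$. It has dimension $N$. We give a tangent matrix $T$ the squared length $\|T\|_F^2/(2j)$. The classical volume formula and Stirling's formula give
$$\operatorname{vol}\mathcal G=(\pi/j)^{N/2}\prod_{i=1}^j\frac{\Gamma(i/2)}{\Gamma((k+i)/2)}=(2\pi e/N)^{N/2}e^{o(N)}.\tag{3}$$

A GOE operator $W$ on a Euclidean space is a symmetric centered Gaussian operator with
$$\operatorname{Cov}(\langle a,Wb\rangle,\langle c,Wd\rangle)=\langle a,c\rangle\langle b,d\rangle+\langle a,d\rangle\langle b,c\rangle.\tag{4}$$
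Equivalently, $W/\sqrt2$ is a standard Gaussian vector in the space of symmetric operators. For a GOE operator $W$ on $\mathbb S_r$ define
$$h(Q)=\frac{\langle Q,WQ\rangle}{\sqrt2\,j},\qquad Q\in\mathcal G .$$
Its covariance is $s^2$, where $s=\langle Q,Q'\rangle/j\in[0,1]$ is the *overlap* of $Q$ and $Q'$.

### 2.3. Probabilistic Tools

We use the following standard facts.

*Concentration* (Ledoux, 2001). An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $Lt$ with probability at most $2e^{-t^2/2}$. For any event $\mathcal E$, we have $\mathbb P(\mathcal E)\,\mathbb P(\operatorname{dist}(\cdot,\mathcal E)\ge t)\le e^{-t^2/4}$.

*Sudakov–Fernique inequality* (Adler & Taylor, 2007, Theorem 2.2.3). Of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum.

*Semicircle laws* (Pastur, 1972; Anderson et al., 2010). For a GOE operator $W$ in dimension $p$, the spectral distribution of $W/\sqrt p$ tends to the semicircle law of variance $1$, and its norm tends to $2$. If an independent bounded operator with a semicircular limit is added, the limit is semicircular and the variances add.

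*Kac–Rice formula* (Azaïs & Wschebor, 2009, Chapter 6). For a Borel property $\mathcal P$ of $(Q,W)$, the expected number of nondegenerate critical points of $h$ with $\mathcal P$ is
$$\int_{\mathcal G}p_{\nabla h(Q)}(0)\ \mathbb E\big[|\det\nabla^2h(Q)|\,1_{\mathcal P}\ \big|\ \nabla h(Q)=0\big]\,dQ,$$
where $p$ denotes a density. The analogous formula holds for pairs of points whose gradients have a joint density. As $W$ is finite dimensional, both are instances of the coarea formula. By Sard's theorem, all critical points of $h$ are almost surely nondegenerate.

## 3. Landscape of the Master Problem

**Main Theoretical Results:** Our first result is the lower bound.

**Theorem 1.** *For every $\eta>0$ there are $\varepsilon,c,C>0$ with the following property. In the model of Section 2.1, let $1\le j\le\varepsilon r$ and $l\ge Cr(m+n)\log(m+n)$. With probability at least $1-Ce^{-cN}$, for every $\mathbf e$ with $\|\mathbf e\|_2\le c\sqrt{jN/l}$, problem (1) has at least $\exp((\Sigma-\eta)N)$ local minimizers $X$ such that*

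*(a) $f(X)\ge\inf_{\mathcal M_k}f+c\Lambda$;*

*(b) $X$ minimizes $f$ on its connected component of $\{Y\in\mathcal M_{\le k}:f(Y)\le f(X)+c\Lambda\}$, and this component contains none of the other minimizers counted.*

Taking $\mathbf e=\mathcal A(\widehat X'-\widehat X)$ covers any rank-$r$ target $\widehat X'$ with the singular vectors of $\widehat X$ and singular values within $cj/\sqrt l$ of $1$.

The barriers can be large. For $m=n=r^2$, $j=\lfloor\varepsilon r\rfloor$ and $l\asymp r^3\log r\ll mn$, we have $\Lambda\asymp\sqrt{r/\log r}$. By comparison, an entire singular component of $\widehat X$ accounts for about $1/2$ in $f$.

Our second result shows that $\Sigma$ cannot be increased.

**Theorem 2.** *For every $\eta>0$ there are $\varepsilon,c,C>0$ with the following property. Fix $m,n,r$ and $1\le j\le\varepsilon r$, let $\mathbf e=0$, and let $K_l$ be the number of all local minimizers of (1). Then*
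$$\liminf_{l\to\infty}\ \mathbb P\big(|N^{-1}\log K_l-\Sigma|\le\eta\big)\ge1-Ce^{-cN}.$$

Both theorems rest on two facts about $h$, proved in Section 5. Let $\nu$ be the semicircle law of variance $12$, whose support is $[-4\sqrt3,4\sqrt3]$. For $E\ge\sqrt3$ set
$$\Omega(E)=\int\log(4E-\lambda)\,d\nu(\lambda),\qquad\Sigma(E)=\tfrac12-\log2-\tfrac12E^2+\Omega(E).$$
These functions are continuous. Since $\Omega(\sqrt3)=\frac12\log12+\frac12$, we have $\Sigma(\sqrt3)=\Sigma$.

**Proposition 1.** *There is $E_1>\sqrt3$ such that, for each $E\in(\sqrt3,E_1)$ with $\Sigma(E)>0$, some $D>0$ has the following property. Let $\theta>0$ and let $j/r$ be small enough. With probability at least $1-e^{-\theta^2N/8}$ there are at least $\exp((\Sigma(E)-\theta)N)$ disjoint open sets $\mathcal U\subset\mathcal G$ with*
$$\big|\max_{\overline{\mathcal U}}h-E\sqrt N\big|\le2\theta\sqrt N,\qquad\max_{\partial\mathcal U}h\le(E-D+\theta)\sqrt N .$$

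**Proposition 2.** *The expected number of local maxima of $h$ is at most $\exp((\Sigma+o(1))N)$.*

### 3.1. Reduction to the Grassmannian

A matrix of rank $k$ misses at least $j$ directions of the column space of $\widehat X$. We fix these directions and minimize over everything else:
$$F(Q)=\min\{2f(X):X\in\mathcal M_{\le k},\ \bar Q^{\mathsf T}X=0\}.\tag{5}$$
Under (2), the sublevel sets of $f$ in $\mathcal M_{\le k}$ are compact, so the minimum is attained. For orthogonal $O$, the map $X\mapsto(O\oplus I)X$ carries the feasible set for $Q$ onto that for $OQO^{\mathsf T}$. Hence $F$ is continuous.

**Lemma 1.** *For every $\theta>0$ there are $c,C>0$ such that, if $j\le r/2$ and $l\ge Cr(m+n)\log(m+n)$, then $\mathcal A$ and $W$ can be coupled as follows. With probability at least $1-Ce^{-cN}$, condition (2) holds and there is a number $c_0$ with*
$$\Big|\frac{c_0-F(Q)}{\sqrt2\,\Lambda}-\frac{h(Q)}{\sqrt N}\Big|\le\theta\quad\text{for all }Q\in\mathcal G\text{ and all }\|\mathbf e\|_2\le c\sqrt{jN/l}.$$

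*Proof.* In the first two steps $\mathbf e=0$.

*Step 1: partial minimization changes $\|\mathcal A\bar Q\|_2^2$ by almost a constant.* For feasible $X$ write $Y=\widehat X-\bar Q-X$. Then
$$\Phi(Q):=F(Q)-\|\mathcal A\bar Q\|_2^2=\min_Y\ \langle\mathcal AY,\mathcal A(2\bar Q+Y)\rangle.\tag{6}$$
We have $Y\perp\bar Q$, and all linear combinations of $Y$ and $\bar Q$ have rank at most $2r$. So (2) gives $|\langle\mathcal AY,\mathcal A\bar Q\rangle|\le\delta\sqrt j\|Y\|_F$. Since $Y=0$ is feasible, every minimizer has $\|Y\|_F\le4\delta\sqrt j$.

Let $\mathcal A$ and $\mathcal A'$ both satisfy (2). Substituting the minimizer for one into (6) for the other yields
$$|\Phi_{\mathcal A}(Q)-\Phi_{\mathcal A'}(Q)|\le C\delta j\|\mathcal A-\mathcal A'\|_F .$$
Extend $\Phi$ to all operators by $\inf_{\mathcal A'}\{\Phi_{\mathcal A'}(Q)+C\delta j\|\mathcal A-\mathcal A'\|_F\}$, where $\mathcal A'$ ranges over operators satisfying (2). The extension has the same Lipschitz constant. The maps $X\mapsto(O\oplus I)X(O\oplus I)^{\mathsf T}$ preserve $\widehat X$, condition (2) and the law of $\mathcal A$. Therefore the mean $c_1$ of the extension does not depend on $Q$.

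A volumetric net of orthonormal $r\times j$ frames gives $(Cl)^{jr}$ points of $\mathcal G$ such that every $Q$ is conjugate to one of them by some $O$ with $\|O-I\|\le1/l$. Minimizers in (5) have Frobenius norm at most $C\sqrt r$, and $F\le2j$. So this conjugation changes $\Phi$ by at most $C\sqrt{jr}/l\le C\Lambda/\sqrt l$. Concentration and a union bound now give
$$\sup_Q|\Phi(Q)-c_1|\le C\delta\sqrt{\log l}\ \Lambda\tag{7}$$
with probability at least $1-Ce^{-N}$. The hypothesis on $l$ makes $\delta^2\log l$ as small as we wish.

*Step 2: Gaussian approximation.* Let $p=r(r+1)/2$, and let $\Xi$ be the compression of $\mathcal A^*\mathcal A$ to $\mathbb S_r$. By Bartlett's decomposition (Muirhead, 1982, Chapter 3), $\Xi=(I+B)(I+B)^{\mathsf T}$ in an orthonormal basis. Here $B$ is lower triangular with independent entries, which are $\mathcal N(0,1/l)$ below the diagonal, and $B_{ii}=\chi_{l-i+1}/\sqrt l-1$.

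Give $W$ the off-diagonal entries of $-\sqrt l(B+B^{\mathsf T})$ and independent $\mathcal N(0,2)$ diagonal entries. Then $W$ is GOE, and
$$R:=\Xi-I+W/\sqrt l=BB^{\mathsf T}+2\operatorname{diag}B+\operatorname{diag}W/\sqrt l .$$
Fix $\theta'\in(0,1)$. By concentration, with probability at least $1-Cpe^{-c\theta'^2p}$ we have $\|B\|\le C\sqrt{p/l}$ and
$$\|R\|\le C\big(p/l+\theta'\sqrt{p/l}\big).$$

Now conjugate $\Xi$ and $W$ by one independent Haar rotation of $\mathbb S_r$. Their marginal laws are unchanged, so we may draw $\mathcal A$ conditionally on the new $\Xi$. Let $R_0$ be the traceless part of the new $R$. For fixed unit $x,y$, polarization and concentration on the sphere give
$$\mathbb P\big(|\langle x,R_0y\rangle|>t\|R\|/\sqrt p\big)\le4e^{-ct^2}.$$

The symmetric matrices of rank at most $j$ and unit Frobenius norm have a $\frac16$-net of size $e^{CN}$ (Candès & Plan, 2011, Lemma 3.1). A difference of two such matrices splits into two orthogonal symmetric matrices of rank at most $j$. Hence the supremum of $|\langle x,R_0y\rangle|$ over this set is at most twice its maximum over the net. With probability at least $1-Ce^{-N}$ it is at most $C\|R\|\sqrt{N/p}$. Taking $x=y=Q/\sqrt j$ and $c_2=j(1+\operatorname{tr}R/p)$, we obtain
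$$\sup_Q\Big|\|\mathcal A\bar Q\|_2^2-c_2+\sqrt2\,j\,h(Q)/\sqrt l\Big|\le C\big(\sqrt{p/l}+\theta'\big)\Lambda.\tag{8}$$

*Step 3: noise.* The vector $\mathbf e$ changes $\sqrt F$ by at most $\|\mathbf e\|_2$. It therefore changes $F$ by at most $4c\Lambda$. Add this to (7) and (8), with $\theta'$ and $c$ small. ∎

### 3.2. From the Grassmannian Back to Fixed-Rank Matrices

The minimizer in (5) need not be unique, and a matrix may be feasible for several $Q$. A connectedness argument handles both issues. Put $\mathcal Q(X)=\{Q\in\mathcal G:\bar Q^{\mathsf T}X=0\}$.

**Lemma 2.** *Assume (2) and $\|\mathbf e\|_2\le\sqrt j/4$. Let $\mathcal U\subset\mathcal G$ be open with $\min_{\overline{\mathcal U}}F<\beta:=\min_{\partial\mathcal U}F$. Define*
$$\mathcal S=\{X\in\mathcal M_{\le k}:2f(X)<\beta\},\qquad\mathcal V=\{X\in\mathcal S:\mathcal Q(X)\subset\mathcal U\}.$$
*Then $\mathcal V$ is open and closed in $\mathcal S$. The minimum of $2f$ on $\mathcal V$ equals $\min_{\overline{\mathcal U}}F$ and is attained at a local minimizer of (1).*

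*Proof.* The set $\mathcal Q(X)$ consists of the $j$-planes in the left kernel of the first $r$ rows of $X$. This kernel has dimension at least $j$, so $\mathcal Q(X)$ is nonempty, compact and connected.

On $\mathcal Q(X)$ we have $F\le2f(X)$. For $X\in\mathcal S$ the set therefore misses $\partial\mathcal U$, and lies either in $\mathcal U$ or outside $\overline{\mathcal U}$. Both alternatives are open in $X$, because $\mathcal G$ is compact and the relation $\bar Q^{\mathsf T}X=0$ is closed. This proves the first claim.

Take $Q$ minimizing $F$ on $\overline{\mathcal U}$, and take $X$ attaining (5). Then $X$ lies in $\mathcal V$ and minimizes $f$ there, so it is a local minimizer on $\mathcal M_{\le k}$.

If $\operatorname{rank}X<k$, every rank-one perturbation is feasible, so $\nabla f(X)=0$. Convexity then gives $f(X)\le f(\widehat X)$. This is impossible, since $\|\mathcal A(X)-\mathbf b\|_2\ge\sqrt{j/2}-\|\mathbf e\|_2>\|\mathbf e\|_2$. ∎

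*Proof of Theorem 1.* We may assume $\eta<\Sigma$. Choose $E<E'$ in $(\sqrt3,E_1)$ with $\Sigma(E),\Sigma(E')\ge\Sigma-\eta/2$. Let $D$ be the constant of Proposition 1 for $E$, and put $\theta=\min\{\eta,D,E'-E\}/12$. Apply Lemma 1, and apply Proposition 1 at both levels.

On each set $\mathcal U$ of level $E$, the function $(c_0-F)/(\sqrt2\Lambda)$ has its maximum in $[E-3\theta,E+3\theta]$. It is at most $E-D+2\theta$ on $\partial\mathcal U$, and its global maximum is at least $E'-3\theta$.

Lemma 2 gives one local minimizer $X$ for each $\mathcal U$. The sets $\mathcal V$ are disjoint, and $\beta-2f(X)\ge D\Lambda/2$, which proves (b). Also $2f(X)-\min F\ge(E'-E)\Lambda/2$. This proves (a), because $\mathcal M_k$ is dense in $\mathcal M_{\le k}$. ∎

### 3.3. The Limit of Many Measurements

*Proof of Theorem 2.* The lower bound is Theorem 1. By Proposition 2 and Markov's inequality, it suffices to show that $K_l$ converges in law to the number of local maxima of $h$.

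By the central limit theorem and Skorokhod's representation, we may assume that $\sqrt l(I-\mathcal A^*\mathcal A)$ converges almost surely to a GOE operator. Let $W$ be its compression to $\mathbb S_r$.

We first locate all local minimizers $X$. Stationarity gives $X^{\mathsf T}\nabla f(X)=0$ and $\nabla f(X)X^{\mathsf T}=0$. In particular $\|\mathcal AX\|_2\le\|\mathbf b\|_2$, so the minimizers stay bounded.

Let $\sigma uv^{\mathsf T}$ be the last singular component of $X$, and let $(u',v')$ be a top singular pair of $-\nabla f(X)$. Replace that component by $\sigma(u+tu')(v+tv')^{\mathsf T}$. Expansion to second order in $t$ gives
$$\|\nabla f(X)\|\le\|\mathcal A^*\mathcal A\|\,\sigma_k(X).$$
For any limit point $X$ as $l\to\infty$, the matrices $X$ and $\widehat X-X$ thus have orthogonal row spaces and orthogonal column spaces, and $\sigma_k(X)\ge\|\widehat X-X\|\ge1$. Hence $X$ lies in $\mathcal C=\{\widehat X-\bar Q:Q\in\mathcal G\}$.

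The set $\mathcal C$ is a compact manifold of minimizers of $f_0=\frac12\|X-\widehat X\|_F^2$ on $\mathcal M_k$. At $X=I_k\oplus0$, split a tangent matrix $T$ into blocks of sizes $k$, $j$ and the rest. The Hessian of $f_0$ is
$$\|T_{11}\|_F^2+\|T_{12}-T_{21}^{\mathsf T}\|_F^2+\|T_{13}\|_F^2+\|T_{31}\|_F^2 .$$
Its kernel is exactly the tangent space of $\mathcal C$.

For large $l$, the function $f$ is therefore strictly convex on small normal discs of $\mathcal C$. By the implicit function theorem, the disc minimizers form a smooth section of size $O(l^{-1/2})$ in $C^2$. The minimum values equal
$$j/2-j\,h(Q)/\sqrt{2l},$$
up to an error whose $C^2$ norm is of smaller order than $l^{-1/2}$. Local minimizers of this function correspond bijectively to those of $f$. Since all critical points of $h$ are nondegenerate, $K_l$ eventually equals the number of local maxima of $h$. ∎

## 4. Related Studies

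For $k\ge r$, the absence of spurious local minima under RIP goes back to Bhojanapalli et al. (2016) and Ge et al. (2017). Sharp thresholds are due to Zhang (2021) and McRae & Zhang (2026). The counterexamples in that line use designed operators with RIP constant at least $1/2$. Yalçın et al. (2022) construct instances with exponentially many spurious minima, again with designed operators far from an isometry. In Theorem 1 the operator is Gaussian and its RIP constant is arbitrarily small.

For $k<r$, the closest work is that of Jin et al. (2023). They prove uniqueness of the global minimizer and a local secant inequality for positive semidefinite sensing. They assume distinct singular values and a RIP constant polynomially small in the spectral gaps. Theorem 1 shows that a guarantee of no spurious minima for $k<r$ cannot rest on RIP and the condition number alone. We know of no earlier exponential lower bound for this regime with Gaussian measurements.

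For $j=1$, the field $h$ is the pure spherical 4-spin model. In that case the expected number of local maxima, including the constant $\Sigma$, is due to Auffinger et al. (2013), and concentration of the count is due to Subag (2017a). Section 5 follows their first- and second-moment strategy.

Three further ideas there are borrowed. Decomposing the field around a critical point follows Subag (2017b). Counting only critical points with typical surroundings appears in Huang & Sellke (2023). Boosting a weak second-moment bound by concentration goes back to Frieze (1990).

The new parts are the reduction in Section 3 and the analysis for $1<j\le\varepsilon r$. In that range a pair of points has $j$ principal angles instead of one, and the Hessian is no longer a shifted GOE matrix.

## 5. Counting Local Maxima on the Grassmannian

### 5.1. Gradient and Hessian

By symmetry we work at $Q_0=I_j\oplus0$ and use blocks of sizes $j$ and $k$. By (4),
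$$WQ_0=\sqrt2\,h(Q_0)\,Q_0+\sqrt j\,G,$$
where $G$ is standard Gaussian on $Q_0^\perp\subset\mathbb S_r$. The value $h(Q_0)$, the blocks $G_{11},G_{21},G_{22}$, and the compression of $W$ to $Q_0^\perp$ are independent.

Identify unit tangent vectors with matrices $b\in\mathbb R^{k\times j}$ of unit Frobenius norm. The geodesic in direction $b$ is
$$Q_0+t\sqrt j\begin{pmatrix}0&b^{\mathsf T}\\b&0\end{pmatrix}+t^2j\begin{pmatrix}-b^{\mathsf T}b&0\\0&bb^{\mathsf T}\end{pmatrix}+O(t^3).$$
Hence $\nabla h=\sqrt8\,G_{21}\sim\mathcal N(0,4I_N)$ and $\nabla^2h=\sqrt N(S-4U)$, where
$$Sb=\sqrt{8/N}\,W_Tb+\sqrt{8/k}\,G_{22}b,\qquad Ub=ub+bG_{11}/\sqrt{2k}.\tag{9}$$
Here $u=h(Q_0)/\sqrt N$, and $W_T$ is the GOE operator obtained by compressing $W$ to the tangent space. The objects $S$, $U$ and $\nabla h$ are independent.

The two terms of $S$ have semicircular limits of variances $8$ and $4$, so the spectral distribution of $S$ tends to $\nu$. By (3), the Kac–Rice formula becomes
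$$(e/4)^{N/2}e^{o(N)}\ \mathbb E\big[|\det(4U-S)|\,1_{\mathcal P}\ \big|\ G_{21}=0\big].\tag{10}$$

### 5.2. The Neighborhood of a High Critical Point

**Lemma 3.** *Fix $E>\sqrt3$ and $d=(E-\sqrt3)/2$. There is $s_0\in(0,1)$ with the following property. Conditionally on $\nabla h(Q_0)=0$ and on any value $h(Q_0)\ge E\sqrt N$, with probability $1-o(1)$,*
$$h(Q)\le h(Q_0)-d(1-s^2)\sqrt N\quad\text{whenever }s=\langle Q,Q_0\rangle/j\ge s_0.\tag{11}$$

*Proof.* For $Q\ne Q_0$ let $a=\sqrt{1-s^2}$ and $Y=Q-sQ_0$. Then $y=Y/(a\sqrt j)$ is a unit vector in $Q_0^\perp$, and
$$\xi(Q):=\frac{h(Q)-s^2h(Q_0)}{a^2}=\frac{\langle y,Wy\rangle}{\sqrt2}+\sqrt{\frac2j}\,\frac{s\langle G,Y\rangle}{a^2}.$$
It suffices to prove $\sup_{s\ge s_0}\xi\le(\sqrt3+d)\sqrt N$.

Put $\mu=\frac4{\sqrt3}\sqrt{k/2}$. With probability $1-o(1)$,
$$\|G_{11}\|=o(\sqrt k),\quad\|G_{22}\|\le(2+o(1))\sqrt{k/2}<\mu,\quad\operatorname{tr}(\mu-G_{22})^{-1}=\Big(\tfrac1{\sqrt3}+o(1)\Big)\sqrt{2k}.$$
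Fix such a $G$, with $G_{21}=0$. The increments of $\langle y,Wy\rangle/\sqrt2$ have variance $2-2\langle y,y'\rangle^2\le2\|y-y'\|_F^2$. For $g$ standard Gaussian in $\mathbb S_r$, the Sudakov–Fernique inequality gives
$$\mathbb E\sup\xi\le\sqrt{2/j}\ \mathbb E\sup a^{-2}\langle ag+sG,Y\rangle.$$

The nuclear norms of $Y_{11}$ and $Y_{22}$ are at most $2j(1-s)$ and $j(1-s)$, and $1-s\le a^2$. Thus
$$\langle ag+sG,Y\rangle\le2a\langle g_{21},Q_{21}\rangle+\langle G_{22},Q_{22}\rangle+ja^2\big(3a\|g\|+2\|G_{11}\|+a^2\|G_{22}\|\big).$$

Write $Q=VV^{\mathsf T}$, where $V$ has orthonormal columns and blocks $V_1,V_2$. Then $\|V_1\|\le1$ and $\|V_2\|_F^2=j(1-s)$. Completing the square in $V_2$ bounds the first two terms:
$$2a\langle g_{21}V_1,V_2\rangle+\langle V_2,G_{22}V_2\rangle\le\mu j(1-s)+a^2\operatorname{tr}\big(g_{21}^{\mathsf T}(\mu-G_{22})^{-1}g_{21}\big).$$
The last trace has mean $\frac j2\operatorname{tr}(\mu-G_{22})^{-1}$. Altogether,
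$$\frac{\mathbb E\sup\xi}{\sqrt N}\le\frac4{\sqrt3(1+s_0)}+\frac1{\sqrt3}+C\sqrt{1-s_0^2}+o(1).$$
For $s_0$ close to $1$, this is at most $\sqrt3+d/2+o(1)$. Given $G$, the supremum is $1$-Lipschitz in $W/\sqrt2$, so concentration completes the proof. ∎

### 5.3. The First Moment

Call a critical point *good* if

1. its value lies in $[E\sqrt N,E\sqrt N+1]$;
2. inequality (11) holds with this point in place of $Q_0$;
3. $\big|N^{-1}\log|\det(\nabla^2h/\sqrt N)|-\Omega(E)\big|\le\theta_0$.

Here $\theta_0=o(1)$ is chosen below. Let $Z$ be the number of good points.

Condition on criticality and on property 1. By Lemma 3, property 2 has probability $1-o(1)$. It implies $4U-S\succeq4dI$, because $1-s^2=2t^2+O(t^4)$ along unit-speed geodesics.

In probability, $\|U-EI\|\to0$, the norm $\|S\|$ is bounded, and the spectral distribution of $S$ tends to $\nu$. So property 3 also has probability $1-o(1)$ if $\theta_0$ tends to zero slowly enough. By (10),
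$$\mathbb EZ=\exp(N\Sigma(E)+o(N)).\tag{12}$$
Two distinct good points have overlap below $s_0$, since otherwise each would be strictly higher than the other.

### 5.4. The Second Moment

Define
$$E_1^2=\inf_{z>0}\frac{(15+4z)\log(1+z)}{4z}.$$
We claim that $E_1>\sqrt3$. The function $\log(1+z)-12z/(15+4z)$ vanishes at $0$, and its derivative has the sign of $16z^2-60z+45$. Its only local minimum on $(0,\infty)$ is at $z=(15+3\sqrt5)/8$, where its value exceeds $0.05$. So the ratio defining $E_1^2$ exceeds $3$ everywhere. Its limits at $0$ and $\infty$ are $15/4$ and $\infty$, which proves the claim.

**Lemma 4.** *If $\sqrt3<E<E_1$, then $\mathbb E[Z(Z-1)]\le e^{o(N)}(\mathbb EZ)^2$.*

*Proof.* Consider $Q,Q'$ with overlap $s<s_0$. Let $x_1,\dots,x_j$ be the squared cosines of their principal angles. Outside a null set, all $x_i\in(0,1)$. Write $\operatorname{avg}$ for the average over $i$, so that $s=\operatorname{avg}x$.

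There is an orthonormal basis $u_i,v_i$ ($i\le j$), $w_a$ ($a\le k-j$) of $\mathbb R^r$ such that $Q=\sum u_iu_i^{\mathsf T}$ and $Q'=\sum u_i'u_i'^{\mathsf T}$, where we set
$$u_i'=\sqrt{x_i}\,u_i+\sqrt{1-x_i}\,v_i,\qquad v_i'=-\sqrt{1-x_i}\,u_i+\sqrt{x_i}\,v_i .$$
Let $\mathbf C$ be the covariance of $\big(h(Q),h(Q'),\frac12\nabla h(Q),\frac12\nabla h(Q')\big)$.

*Step 1: the determinant.* Put $q=Q/\sqrt j$ and $q'=Q'/\sqrt j$. A linear combination of these variables with a unit coefficient vector has the form $\langle q,Wy\rangle+\langle q',Wy'\rangle$. Here $y\in\mathbb Rq+T_Q\mathcal G$, $y'\in\mathbb Rq'+T_{Q'}\mathcal G$, and $\|y\|_F^2+\|y'\|_F^2\ge\frac12$. Its variance is $\frac12\|J\|_F^2$, where
$$J=q\otimes y+y\otimes q+q'\otimes y'+y'\otimes q'.$$

For $p=(q-sq')/(1-s^2)$ we have
$$Jp=y+\langle y,p\rangle q+\langle y',p\rangle q',\qquad\langle p,Jp\rangle=2\langle y,p\rangle.$$
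Hence $\|y+\langle y',p\rangle q'\|_F\le C(s_0)\|J\|_F$. Compression to the kernel of $Q$ annihilates $y$. It sends $q'$ to a matrix of rank at most $j$ and trace $\sqrt j(1-s)$, whose Frobenius norm is at least $1-s$. It follows that $\|y\|_F\le C(s_0)\|J\|_F$, and likewise for $y'$. Thus $\mathbf C\succeq c(s_0)I$.

By (4), the normalized derivatives at $Q$ along $u_iw_a^{\mathsf T}+w_au_i^{\mathsf T}$ and at $Q'$ along $u_i'w_a^{\mathsf T}+w_au_i'^{\mathsf T}$ have correlation $s\sqrt{x_i}$. Each such pair is independent of all other coordinates. Only $2j^2+2=o(N)$ coordinates remain, so
$$\det\mathbf C\ge e^{-o(N)}\prod_i(1-s^2x_i)^{k-j}.\tag{13}$$

*Step 2: the exponent.* For weights $\lambda_i$, consider the tangent matrices
$$T=\sum\lambda_i(u_iv_i^{\mathsf T}+v_iu_i^{\mathsf T}),\qquad T'=-\sum\lambda_i(u_i'v_i'^{\mathsf T}+v_i'u_i'^{\mathsf T}).$$
With $\beta=2\operatorname{avg}(\lambda\sqrt{x(1-x)})$ we have
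$$\langle T,Q'\rangle=\langle T',Q\rangle=j\beta,\quad\|T\|_F^2=\|T'\|_F^2=2j\operatorname{avg}\lambda^2,\quad\langle T,T'\rangle=2j\operatorname{avg}((1-2x)\lambda^2).$$
Let $L_i=1+s-2sx_i$. Formula (4) gives
$$\tfrac12\operatorname{Var}\big(h(Q)+h(Q')-dh_Q(T)-dh_{Q'}(T')\big)=1+s^2-4s\beta+2\beta^2+4\operatorname{avg}(L\lambda^2).$$
Choose
$$\tau=\operatorname{avg}\frac{x(1-x)}L,\qquad\lambda_i=\frac{s\sqrt{x_i(1-x_i)}}{(1+2\tau)L_i}.$$
The right side becomes $1+\omega$, with $\omega=s^2(1-2\tau)/(1+2\tau)$. By the Cauchy–Schwarz inequality, every vector $\zeta=(t,t',0,0)$ with $t,t'\ge E\sqrt N$ satisfies
$$\tfrac12\zeta^{\mathsf T}\mathbf C^{-1}\zeta\ge E^2N/(1+\omega).$$

Apply the Kac–Rice formula for pairs, and bound both Hessian determinants by property 3. With (12) and (13) we get
$$\frac{\mathbb E[Z(Z-1)]}{(\mathbb EZ)^2}\le e^{o(N)}\ \mathbb E\Big[1_{s<s_0}\exp\Big(\frac{E^2N\omega}{1+\omega}\Big)\prod_i(1-s^2x_i)^{-(k-j)/2}\Big],\tag{14}$$
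where $Q$ and $Q'$ are now independent and uniform.

*Step 3: separating the angles.* Divide the identity $x_iL_i=(1-s)x_i+2sx_i(1-x_i)$ by $L_i$ and average. This gives
$$1-2\tau=\operatorname{avg}\Big(\frac xs\cdot\frac{1-s}L\Big),$$
a weighted mean of the numbers $(1-s)/L_i\in(0,1]$.

Moreover $\omega/(1+\omega)=\varphi(1-2\tau)$, where $\varphi(t)=s^2t/(2-(1-s^2)t)$ is convex on $[0,1]$. Put $z_i=(1-s^2)x_i/(1-x_i)$. Jensen's inequality yields
$$\frac\omega{1+\omega}\le\operatorname{avg}\frac{s(1-s)x}{2L-(1-s)(1-s^2)}=\operatorname{avg}\frac{sz}{(1+2s)^2-s^4+(1+s^2)z}\le\operatorname{avg}\frac{2z}{15+4z}.$$

The last step uses $1+s^2\ge2s$ and $(1+2s)^2-s^4\ge15s/2$. The latter is equivalent to $(1-2s)^2+s/2\ge s^4$. For $s\le3/4$ it follows from $s^4\le s/2$. For $s\ge3/4$ it follows from $(1-2s)^2+s/2-s^2=(2s-1)(3s-2)/2\ge0$.

Let $\alpha=(k-j-1)/2$. Since $E<E_1$, for small $j/r$ we obtain
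$$\frac{E^2N\omega}{1+\omega}\le\frac{E^2k}{2E_1^2}\sum_i\log(1+z_i)\le\alpha\sum_i\log\frac{1-s^2x_i}{1-x_i}.$$
The expectation in (14) is therefore at most $(1-s_0^2)^{-j/2}\,\mathbb E\prod_i(1-x_i)^{-\alpha}$.

The product $\prod_i(1-x_i)$ is Wilks' statistic. It is distributed as a product of independent $\mathrm{Beta}(\frac{k-i+1}2,\frac j2)$ variables, $i\le j$ (Muirhead, 1982, Chapter 10). Hence
$$\mathbb E\prod_i(1-x_i)^{-\alpha}=\prod_{i=1}^j\frac{\mathrm B(\frac{j-i+2}2,\frac j2)}{\mathrm B(\frac{k-i+1}2,\frac j2)}\le\Big(\frac2{\mathrm B(k/2,j/2)}\Big)^j=e^{o(N)}.\qquad∎$$

### 5.5. Proof of Proposition 1

Since $\Sigma(E)>0$, equation (12), Lemma 4 and the Paley–Zygmund inequality show that the event $\mathcal E=\{Z\ge\mathbb EZ/2\}$ has probability $e^{-o(N)}$.

Put $D=d(1-s_0^2)/2$. For each good point $Q$, let $\mathcal U$ be its connected component in $\{h>(E-D)\sqrt N\}$. Points at overlap $s_0$ with $Q$ have $h\le(E-2D)\sqrt N+1$. So, for large $N$, all points of $\mathcal U$ have overlap greater than $s_0$ with $Q$.

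Consequently $Q$ maximizes $h$ on $\overline{\mathcal U}$, and different good points give disjoint sets. On $\partial\mathcal U$ we have $h=(E-D)\sqrt N$.

By concentration, with probability at least $1-e^{o(N)-\theta^2N/4}$, the Gaussian vector $W/\sqrt2$ is within distance $\theta\sqrt N$ of a realization in $\mathcal E$. The two fields then differ uniformly by at most $\theta\sqrt N$. The sets $\mathcal U$ of that realization have the required properties. ∎

### 5.6. Proof of Proposition 2

By (10), it suffices to show that
$$\mathbb E\big[\det(4U-S)\,1_{S\preceq4U}\big]\le\exp\big(N(\Omega(\sqrt3)-\tfrac32+o(1))\big).\tag{15}$$

By (9), $\|4U-S\|_F$ is an $O(1)$-Lipschitz function of standard Gaussian variables, with mean $O(\sqrt N)$. The AM–GM inequality then gives $\mathbb E\det(4U-S)^2\le C^N$. By Cauchy–Schwarz, we may discard events of probability $e^{-C'N}$ for a large constant $C'$. In particular, we may assume $\|U\|_F\le C\sqrt N$.

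Fix such a $U$ and a Lipschitz function $\chi$. Both $N^{-1}\operatorname{tr}\chi(S)$ and $N^{-1}\operatorname{tr}(\chi(S)U)$ are $O(1/k)$-Lipschitz in the Gaussian variables defining $S$. The law of $S$ is invariant under the orthogonal maps $b\mapsto bO$, and averaging $U$ over these conjugations gives $uI$. Since $k^2/N\to\infty$, outside a discardable event we have
$$N^{-1}\operatorname{tr}\chi(S)=\int\chi\,d\nu+o(1),\qquad N^{-1}\operatorname{tr}(\chi(S)U)=u\int\chi\,d\nu+o(1).\tag{16}$$

Fix a small $\theta>0$. Let $\psi(\lambda)=(\lambda-4\sqrt3+\theta)_+$ and $y(\lambda)=\max\{4\sqrt3-\lambda,\theta\}$. We use (16) for $\psi$, $\log y$ and $1/y$. If $S\preceq4U$, then
$$0\le\operatorname{tr}\big(\psi(S)(4U-S)\big)\le\operatorname{tr}\big(\psi(S)(4U-(4\sqrt3-\theta)I)\big).$$
As $\int\psi\,d\nu>0$, this forces $u\ge\sqrt3-\theta$.

Next, concavity of $\log\det$ and the inequality $S+y(S)\succeq4\sqrt3I$ give
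$$\log\det(4U-S)\le\operatorname{tr}\log y(S)+\operatorname{tr}\big(y(S)^{-1}(4U-4\sqrt3I)\big).$$
Since $\int y^{-1}d\nu\le1/\sqrt{12}$, the right side is at most
$$N\Big(\int\log y\,d\nu+\tfrac2{\sqrt3}(u-\sqrt3)_++o(1)\Big).$$

Finally, $u\sim\mathcal N(0,1/N)$ and $2/\sqrt3<\sqrt3$. Integrating over $u\ge\sqrt3-\theta$ bounds the left side of (15) by
$$\exp\Big(N\Big(\int\log y\,d\nu-\tfrac12(\sqrt3-\theta)^2+o(1)\Big)\Big).$$
Letting $\theta\to0$ proves (15). ∎

## 6. Conclusion

Restricted isometry and good conditioning do not make the master problems of RP benign. For Gaussian measurements and equal singular values, the problem of rank $r-j$ with $j/r$ small has exponentially many spurious minima in $j(r-j)$. Additional measurements lower the scale $\Lambda$ of the landscape but do not remove these minima. The exponent when $j/r$ is not small remains open, as does the question of which minimizer the warm start of RP selects.
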